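# Particle Numbers and Stable Limits for Particle Filters with a Null in the Importance Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mbalawata and Särkkä illustrated their moment conditions with a Cox process driven by reflected Brownian motion, filtered with a fixed importance density that vanishes at the origin. We ask how many particles such a filter needs for $T$ measurements generated by the model, and when the null determines that number. For a null of order $a$ and a tail $z^{-b}$, we show that estimating the likelihood takes $T^{\max(1+b/2,\,a/2)+o(1)}$ particles. Hence the null does not affect the exponent if the weights have a finite moment of order $4/3$, and this order cannot be lowered. When the null dominates, we identify the limit law of the likelihood estimate. It is the stochastic exponential of a stable process, evaluated at the local time of the signal. We also show that no fixed importance density works with $o(T^{3/2})$ particles, and we find the failure threshold of the original Gamma density.

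## 1. Introduction

A particle filter replaces the filtering distribution by $N$ weighted samples [1, 2]. The product of its average weights is an unbiased estimate of the likelihood. This estimate scores all the one-step predictions of the filter together, and it is the input of particle Markov chain Monte Carlo methods [3].

We consider the state space model of Mbalawata and Särkkä [4, Section 5]. The state is $X_t=|S_t|$, where $S_0$ is standard Gaussian and $S$ has independent $\mathrm N(0,\eta)$ increments. The measurements $y_1,y_2,\dots$ are Poisson counts with means $cX_t$. The transition and measurement densities are

$$
f(z\mid x)=\sqrt{\tfrac{2}{\pi\eta}}\;e^{-(x^2+z^2)/(2\eta)}\cosh\frac{xz}{\eta},
\qquad g(y\mid z)=\frac{(cz)^ye^{-cz}}{y!}. \tag{1}
$$

As in [4], all particles are proposed from one fixed density $q$. If $q(z)$ behaves like $z^a$ at the origin, then at a zero count the singularity of the weights is integrable to the power $p$ exactly when $p<1+1/a$.

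Classical $L^p$ convergence theory assumes bounded weights [5]. In [4] this is relaxed to second or fourth moments, and [6] treats one importance sampling step under any moment of order $p>1$. For growing horizons, Bérard, Del Moral and Doucet [7] prove a lognormal limit for the likelihood estimate when $N\propto T$. They assume exponential forgetting and weights bounded above and below. Whiteley [8] controls the variance under drift conditions, and [9, 10] give sufficient particle numbers under divergence and coverage conditions. For population models with independent, identically distributed heavy-tailed weights, the genealogical time scale is known [11, 12]. In our notation it is $N^{1/a}$.

These results do not determine the cost of the filter above, whose signal is null recurrent and whose weights can have infinite variance. In this paper we find the exponent of that cost and, when the null dominates, the limit that replaces the lognormal law. We have not found an earlier result of either kind for such a filter.

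The proofs use the martingale decomposition of [2], truncation under the target law as in [13], and the size-biased particle system of [3]. The forgetting argument adapts two-copy coupling [14], conditional ergodicity [15] and splitting [16] to an infinite invariant measure.

## 2. Particle Filtering

We write $\mathrm P,\mathrm E$ for the joint law of the signal, the measurements and the algorithm, and $\mathrm P_y,\mathrm E_y$ for the law given all measurements. Let $p_{s|t}$ be the density of $X_s$ given $y_{1:t}$, and let $p_s$ be its prior density, with $p_{0|-1}=p_0$. In the supremum norm, $\|p_s\|\le C(1+s)^{-1/2}$.

Let $\pi_t$ be the filtering measure, $(\pi,\phi)=\int\phi\,\mathrm d\pi$, $g_t=g(y_t\mid\cdot)$ and $\ell_t=p(y_t\mid y_{1:t-1})$. The Bayesian filtering equations read

$$
(\pi_t,\phi)=(\pi_{t-1},Q_t\phi),\qquad Q_t\phi(x)=\ell_t^{-1}\int f(z\mid x)\,g_t(z)\,\phi(z)\,\mathrm dz .
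$$

**Algorithm 1** (particle filter with a fixed importance density $q>0$ on $(0,\infty)$).

- At $t=0$, draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$. Let $\tilde\pi_0^N$ be their empirical measure.
- At $t\ge1$:
  - Draw $\tilde x_t^1,\dots,\tilde x_t^N$ independently from $q$.
  - Give $\tilde x_t^i$ the weight $f(\tilde x_t^i\mid x_{t-1}^i)g_t(\tilde x_t^i)/q(\tilde x_t^i)$. Let $\hat\ell_t$ be the average weight and $\tilde\pi_t^N$ the normalized weighted empirical measure.
  - Resample to obtain $x_t^1,\dots,x_t^N$.

Our main object is the ratio of the estimated likelihood to the true one,

$$
Z_t=\prod_{s=1}^t\hat\ell_s/\ell_s .
$$

Put $\gamma_t=Z_t\tilde\pi_t^N$. Let $\mathsf F_t$ be generated by $y_{1:t}$ and everything drawn before the resampling at time $t$. Limits are taken as $T\to\infty$ with $N=N(T)$, and random quantities converge in probability unless stated otherwise. Constants $C$ do not depend on $N$, $T$, the time indices or the data.

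## 3. Convergence of the Likelihood Estimate

We impose two assumptions. The first holds throughout the paper and covers multinomial, residual and stratified resampling.

**Assumption 3.1.** Given $\mathsf F_t$, the particles $x_t^i$ are drawn independently, using fresh randomness, and the average of their $N$ laws is $\tilde\pi_t^N$.

**Assumption 3.2.** The density $q$ is continuous and positive on $(0,\infty)$. For some $a\ge0$, $q_0>0$ and $b>1$, we have $q(z)\sim q_0z^a$ as $z\to0$, and $C^{-1}z^{-b}\le q(z)\le Cz^{-b}$ for $z\ge1$.

**Theorem 3.3.**

(i) *Under Assumption 3.2, suppose that $N/T^{a/2}\to\infty$ and $N\ge T^{1+b/2+\varepsilon}$ for some $\varepsilon>0$. Then*

$$
\max_{t\le T}|Z_t-1|\to0,\qquad \max_{t\le T}\sup_{\|\phi\|\le1}\mathrm E_y\big|(\tilde\pi_t^N-\pi_t,\phi)\big|^2\to0 .
$$

(ii) *Under Assumption 3.2, if $N=o(T^{\max(1+b/2,\,a/2)})$, then $Z_T\to0$.*

(iii) *For any $q$, even one depending on $T$, if $N=o(T^{3/2})$, then $Z_T\to0$.*

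We first fix notation. Put $Q_{s,t}=Q_{s+1}\cdots Q_t$ and $h_{s,t}=Q_{s,t}1=p_{s|t}/p_{s|s}$. For $1\le s\le t$, let

$$
w_s(x,z)=\frac{f(z\mid x)g_s(z)}{\ell_s\,q(z)},\qquad
U_{s,t}=\frac{g_sh_{s,t}}{\ell_s}=\frac{p_{s|t}}{p_{s|s-1}},\qquad
W_{s,t}(x,z)=\frac{f(z\mid x)U_{s,t}(z)}{q(z)} .
$$

Thus $W_{s,t}=w_sh_{s,t}$ is the density of the law of $(X_{s-1},X_s)$ given $y_{1:t}$ with respect to $\pi_{s-1}\otimes q$. Set $w_0=1$ and $W_{0,t}=h_{0,t}$.

In place of the square we use the convex function $\Phi(u)=u^2$ for $|u|\le1$ and $\Phi(u)=2|u|-1$ otherwise. It satisfies

$$
u^2\wedge|u|\le\Phi(u)\le2(u^2\wedge|u|),\qquad \Phi(\rho u)\le(\rho\vee\rho^2)\Phi(u),\qquad\Phi(u+v)\le2\Phi(u)+2\Phi(v)
$$

for $\rho\ge0$. Since $|\Phi'(v+u)-\Phi'(v)|\le2\Phi'(|u|)$, we also have $\Phi(v+u)\le\Phi(v)+\Phi'(v)u+2\Phi(u)$. Hence, for martingale differences $d_j$ and integrable $Y$,

$$
\mathrm E\,\Phi\Big(\sum_j d_j\Big)\le2\sum_j\mathrm E\,\Phi(d_j),\qquad \mathrm E\,\Phi(Y-\mathrm EY)\le4\,\mathrm E\,\Phi(Y). \tag{2}
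$$

Define

$$
V_s(W)=N\iint\Phi\big(W(x,z)/N\big)\,\pi_{s-1}(\mathrm dx)\,q(z)\,\mathrm dz=V_s^{\rm out}(W)+V_s^{\rm in}(W).
$$

The outer part is the integral over $z>\delta$ and the inner part is that over $z\le\delta$, where $\delta=1/\log T$. The term $V_0(W)=N(\pi_0,\Phi(W/N))$ counts as outer.

*Proof of Theorem 3.3.* For $\|\phi\|\le1$ we have $|w_sQ_{s,t}\phi|\le W_{s,t}$. Under the conditions of (i), Lemmas 3.5 and 3.6 and Doob's inequality show that the outer parts of $\sum_{s\le t}V_s(W_{s,t})$ tend to zero uniformly in $t$. Lemma 3.7, applied with the exponent $a\vee2$, does the same for the inner parts.

Lemma 3.4 now gives $Z_T\to1$. Since $\mathrm EZ_T=1$, this holds in $L^1$, and Doob's inequality gives the first claim. The second follows from Lemma 3.4 and

$$
|(\tilde\pi_t^N-\pi_t,\phi)|\le2\wedge\big(|(\gamma_t-\pi_t,\phi)|+|Z_t-1|\big).
$$

Part (iii), and part (ii) for $a\le b+2$, are Lemma 3.8. The rest of (ii) is Corollary 4.2. ∎

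**Lemma 3.4.** *Under $\mathrm P$, $Z_t$ is an $\mathsf F_t$-martingale, so $\mathrm P(\sup_tZ_t>K)\le1/K$. Moreover $\mathrm E_y\gamma_t=\pi_t$. For $K\ge1$ and bounded $\phi$, possibly depending on the data,*

$$
\mathrm E_y\Big[\Phi\big((\gamma_t-\pi_t,\phi)\big);\ \max_{s<t}Z_s\le K\Big]\le8K\sum_{s=0}^tV_s(w_sQ_{s,t}\phi).
$$

*Proof.* Given $\mathsf F_{t-1}$ and the pairs $(x_{t-1}^i,\tilde x_t^i)$, the count $y_t$ has law $p(\cdot\mid y_{1:t-1})$. Averaging $\hat\ell_t/\ell_t$ over $y_t$ leaves $N^{-1}\sum_if(\tilde x_t^i\mid x_{t-1}^i)/q(\tilde x_t^i)$, which has conditional mean one.

Now fix the data. Given $\mathsf F_{s-1}$, the quantity $(\gamma_s,Q_{s,t}\phi)$ is the sum of the independent variables

$$
Y^i=N^{-1}Z_{s-1}\,w_s(x_{s-1}^i,\tilde x_s^i)\,Q_{s,t}\phi(\tilde x_s^i),
$$

and its conditional mean is $(\gamma_{s-1},Q_{s-1,t}\phi)$. This proves unbiasedness. On $\{Z_{s-1}\le K\}$ we have $\Phi(Z_{s-1}u)\le KZ_{s-1}\Phi(u)$, so

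$$
\sum_i\mathrm E_y[\Phi(Y^i)\mid\mathsf F_{s-1}]\le KN\iint\Phi(w_sQ_{s,t}\phi/N)\,\mathrm d\gamma_{s-1}\,q\,\mathrm dz .
$$

The right side has expectation $KV_s(w_sQ_{s,t}\phi)$. Apply (2) to the centered variables $1\{Z_{s-1}\le K\}Y^i$, ordered by $(s,i)$, together with the $N$ initial terms. ∎

For the outer parts, define along the true signal

$$
U_s^*=\frac{\max_{s\le t\le T}p_{s|t}(X_s)}{p_{s|s-1}(X_s)\wedge p_{s|s}(X_s)},\qquad
\Sigma=\sum_{s=0}^T1\wedge\Big[\frac{U_s^*}{N}\Big(1+\frac{1\{X_s>\delta\}}{q(X_s)}\Big)\Big].
$$

**Lemma 3.5.** *For $t\le T$,*

$$
\sum_{s\le t}\Big[V_s^{\rm out}(W_{s,t})+N\big(\pi_s,\Phi(h_{s,t}/N)\big)\Big]\le C\,\mathrm E[\Sigma\mid y_{1:t}].
$$

*Proof.* Use $N\Phi(W/N)\le2W(1\wedge W/N)$. The factor $W=W_{s,t}$, or $W=h_{s,t}$, turns the integral into an expectation given $y_{1:t}$. It remains to note that $f$ is bounded. ∎

The next lemma says that future measurements sharpen the law of $X_s$ only slightly. At height $R$, both the predictive and the smoothing law have width about $R^{1/4}$.

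**Lemma 3.6.** *For $0<\varepsilon<1/10$ there is an event $\mathcal G$ with $\mathrm P(\mathcal G^c)=O(T^{-2})$ on which $\max_{s\le T}X_s\le2T^{1/2+\varepsilon}$, and such that $\mathrm E[U_s^*;\mathcal G]\le CT^{5\varepsilon}$ for all $s\le T$. In particular, under Assumption 3.2,*

$$
\mathrm E\Sigma\le CT^{1+b/2+(b+5)\varepsilon}/N+C/T .
$$

*Proof.* Put $\omega=T^\varepsilon$. We first require

$$
|S_0|\le\omega,\qquad|S_u-S_v|\le\omega|u-v|^{1/2}\quad(u,v\le T). \tag{3}
$$

This gives the bound on $X_s$. Cover its possible values by $[0,2\omega^4)$ and the ranges $[R,2R)$ with dyadic $R\in[\omega^4,T]$.

Suppose that $X_s\in[R,2R)$. Put $l=\lceil\sqrt R\rceil$ and $\chi_u=(1-|u-s|/l)_+$. For large $T$, (3) implies that $s>l$, and that for $|u-s|\le l$ the variable $S_u$ has the sign of $S_s$ and $R/2\le X_u\le3R$. For all such $s,R$ and all $t\in[s,T]$ we further require $y_u\le4cR$ in this window, and

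$$
\Big|\sum_{u=s-l}^{s-1}(y_u-cX_u)\Big|\le\omega\sqrt{lR},\qquad
\Big|\sum_{u\le t}\chi_u\frac{y_u-cX_u}{X_u}\Big|\le\omega\sqrt{l/R}. \tag{4}
$$

Let $\mathcal G_0$ be the event that all these requirements hold. By Gaussian tail bounds, and Bernstein's inequality given the signal, $\mathrm P(\mathcal G_0^c)$ decays faster than any power of $T$.

*The past locates the state.* On $\mathcal G_0$, the average $(cl)^{-1}\sum_{u=s-l}^{s-1}y_u$ is within $C\omega R^{1/4}$ of $X_s$. So $X_s$ lies in an interval $\mathcal I$ of length $C\omega R^{1/4}$ determined by $y_{1:s-1}$. For the lowest range, take $\mathcal I=[0,2\omega^4)$.

*The future cannot locate it much better.* Replace $S_{0:t}$ by $S_{0:t}+v\,\mathrm{sgn}(S_s)\chi$, where $0\le v\le v_0=R^{1/4}/\omega$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, the log density of $(S_{0:t},y_{1:t})$ decreases on $\mathcal G_0$ by at most

$$
C\big(v\omega/\sqrt l+v^2/l+v\omega\sqrt{l/R}+v^2l/R\big)\le C .
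$$

The first two terms come from the Gaussian increments and the last two from the counts. For the lowest range, shift only $S_s$ and take $v_0=1/\omega$. The same conclusion holds, because the Poisson term decreases by at most $cv$.

Consequently, on $\mathcal G_0$, the conditional density of $S_s$ given $y_{1:t}$ and $S_{0:t}-S_s\chi$ is at most $C/v_0$ at its realized value. With $\bar p=2C/v_0$, it follows that

$$
\mathrm P(X_s\in A,\ \mathcal G_0\mid y_{1:t})\le\bar p\,|A|
$$

for subsets $A$ of the range, where $|A|$ is the Lebesgue measure. Let $A$ be the part of the range where $p_{s|t}>2\bar p$. The right side is then at most $\frac12\mathrm P(X_s\in A\mid y_{1:t})$, so $\mathrm P(X_s\in A)\le2\mathrm P(\mathcal G_0^c)$.

Let $\mathcal G$ be $\mathcal G_0$ with these $O(T^2\log T)$ events removed. For $r\in\{s-1,s\}$ we have $\mathrm E[1\{X_s\in\mathcal I\}/p_{s|r}(X_s)]\le|\mathcal I|$. Summing over the ranges,

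$$
\mathrm E[U_s^*;\mathcal G]\le\sum4\bar p\,|\mathcal I|\le C(\omega^2\log T+\omega^5).
$$

The bound on $\mathrm E\Sigma$ follows because $1/q(z)\le C(\delta^{-a}+z^b)$ for $z>\delta$. ∎

For the inner parts, put

$$
I_s=1\{1\le X_s\le2\},\qquad m_s=\mathrm E[I_s\mid y_{1:s-1}],\qquad m_{s,t}=\mathrm E[I_s\mid y_{1:t}].
$$

**Lemma 3.7.** *Suppose that $q(z)\ge C^{-1}z^a$ on $(0,1]$ with $a>1$. Put $\kappa=1+1/a$ and $p=(1-1/a)/2$. Then $V_s^{\rm in}(W_{s,t})\le CN^{-1/a}m_s^{-1/a}m_{s,t}$. For $0<\theta\le1$ and $K>0$,*

$$
\mathrm P\Big(\max_{t\le T}\sum_{s=1}^t1\{m_s\le\theta\}\,m_s^{-1/a}m_{s,t}>K\sqrt T\Big)\le C\theta^p/K. \tag{5}
$$

*Proof.* Let $F(x)=\int_1^2f(z\mid x)\,\mathrm dz$, so that $F\le1$ and $(\pi_{s-1},F)=m_s$. For $0\le z\le1$, define

$$
G_s(z)=I_s\,\frac{g_s(z)f(X_{s+1}\mid z)}{g_s(X_s)f(X_{s+1}\mid X_s)} .
$$

For $x\in[1,2]$, the functions $(z/x)^y$ and $\cosh(x'z/\eta)/\cosh(x'x/\eta)$ are at most one on $[0,1]$. They are Lipschitz in $z$ on $[0,1/2]$, uniformly in the integer $y\ge0$ and in $x'\ge0$. By (1), therefore,

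$$
G_s(z)\le CI_s,\quad|G_s(z)-G_s(0)|\le CzI_s,\quad f(z\mid x)\le CF(x),\quad|f(z\mid x)-f(0\mid x)|\le CzF(x). \tag{6}
$$

Integrating against the conditional law of $(X_s,X_{s+1},X_t)$ cancels the denominator of $G_s$ and gives

$$
\ell_s^{-1}g_s(z)\,Q_{s,t}\phi(z)=m_s^{-1}\,\mathrm E[G_s(z)\phi(X_t)\mid y_{1:t}]. \tag{7}
$$

This holds for $s<t$, and for $s=t$ when $\phi=1$. In particular, $f(z\mid x)U_{s,t}(z)\le CF(x)m_{s,t}/m_s$. For $r\ge0$,

$$
N\int_0^1\Phi\Big(\frac r{Nq}\Big)q\,\mathrm dz\le2r\int_0^1\Big(1\wedge\frac r{Nq}\Big)\mathrm dz\le CN^{-1/a}r^\kappa. \tag{8}
$$

The first claim follows, since $F^\kappa\le F$ and $m_{s,t}^\kappa\le m_{s,t}$.

For $s\ge2$ we have $\mathrm P(y_{s-1}=j)\le Cs^{-1/2}$. Hölder's inequality on each of these events gives

$$
\mathrm E\,m_s^p\le Cs^{-1/2}\sum_j\Big(\int F(x)g(j\mid x)\,\mathrm dx\Big)^p\le Cs^{-1/2},
$$

because $\sum_j2^j\int F(x)g(j\mid x)\,\mathrm dx=\int F(x)e^{cx}\mathrm dx<\infty$. The sum in (5) is bounded by the conditional expectation of $\sum_{s\le T}1\{m_s\le\theta\}m_s^{-1/a}I_s$ given $y_{1:t}$. This martingale has mean $\sum_s\mathrm E[m_s^{2p};m_s\le\theta]\le C\theta^p\sqrt T$, so Doob's inequality proves (5). ∎

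**Lemma 3.8.** *We have $Z_T\to0$ if $N=o(T^{3/2})$. Under Assumption 3.2, the same holds if $N=o(T^{1+b/2})$.*

*Proof.* Let $\bar q(x)=\int_x^{x+1}q$ and $A=\{x:\bar q(x)>u\}$. We always have $|A|\le1/u$, and under Assumption 3.2 we have $|A|\le Cu^{-1/b}$. In either case we can choose $u\to0$ such that $|A|=o(\sqrt T)$ and $Nu=o(T)$.

Let $\mathrm P^*=Z_T\cdot\mathrm P$ on $\mathsf F_T$. By the form of $\hat\ell_t/\ell_t$, step $t$ under $\mathrm P^*$ can be generated as follows. Resampling is unchanged. A uniformly chosen index $i^*$ draws its new state from $f(\cdot\mid x_{t-1}^{i^*})$, and this state generates $y_t$. The other indices draw from $q$.

We separate the two laws with the statistic

$$
\Xi=\sum_{t=1}^T\sum_{i=1}^N1\{x_{t-1}^i\notin A\}\Big(1\{0\le\tilde x_t^i-x_{t-1}^i\le1\}-\bar q(x_{t-1}^i)\Big).
$$

Under $\mathrm P$, it has mean zero and variance at most $TNu=o(T^2)$. Under $\mathrm P^*$, the same is true of the sum of the terms with $i\ne i^*$. The term with $i=i^*$ is bounded by one. Its conditional mean is at least $(c_0-u)(1-\tilde\pi_{t-1}^N(A))$, where $c_0=\mathrm P(0\le S_1-S_0\le1)$.

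Now $\mathrm E^*\tilde\pi_t^N(A)=\mathrm E\gamma_t(A)=\mathrm P(X_t\in A)$, and these probabilities sum to at most $C|A|\sqrt T=o(T)$. Thus the event $\{\Xi<c_0T/2\}$ has $\mathrm P$-probability tending to one, while $\mathrm E[Z_T;\Xi<c_0T/2]=\mathrm P^*(\Xi<c_0T/2)\to0$. ∎

## 4. The Stable Limit and the Local Time Clock

In this section Assumption 3.2 holds with $a>b+2$, and $\kappa=1+1/a$. Let $\mathcal S$ be the mean-zero $\kappa$-stable process with Lévy measure $\nu(\mathrm du)=u^{-1-\kappa}\mathrm du$ on $(0,\infty)$. Let $\mathcal E$ solve $\mathrm d\mathcal E=\mathcal E_-\,\mathrm d\mathcal S$ with $\mathcal E(0)=1$. Then $\log\mathcal E$ is a Lévy process, and for $\operatorname{Re}\zeta<\kappa$,

$$
\mathrm E\,\mathcal E(v)^\zeta=e^{v\psi(\zeta)},\qquad\psi(\zeta)=(\nu,\Psi_\zeta),\qquad\Psi_\zeta(u)=(1+u)^\zeta-1-\zeta u .
$$

Let $B$ be an independent standard Brownian motion with local time (occupation density) $L$ at zero. Put $\Lambda_\tau=2L_\tau/(c\sqrt\eta)$, and let $n_t$ be the number of zeros among $y_{1:t}$.

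**Theorem 4.1.** *There is a constant $\lambda\in(0,\infty)$, depending only on $c,\eta,a,q_0$, such that if $\sqrt T\,N^{-1/a}\to\vartheta\in(0,\infty)$, then*

$$
\Big(\frac{X_{\lfloor\tau T\rfloor}}{\sqrt T},\ \frac{n_{\lfloor\tau T\rfloor}}{\sqrt T},\ Z_{\lfloor\tau T\rfloor}\Big)_{0\le\tau\le1}\Longrightarrow\Big(\sqrt\eta\,|B_\tau|,\ \Lambda_\tau,\ \mathcal E(\lambda\vartheta\Lambda_\tau)\Big)_{0\le\tau\le1}
$$

*in finite-dimensional distributions.*

*Proof.* Lemma 4.8 gives the characteristic function of the log likelihood ratios conditionally on the data, and Lemma 4.4 gives the limit of its exponent jointly with the first two coordinates. The algorithm and the signal are independent given the data. Multiplying by a bounded continuous function of the first two coordinates and taking expectations proves the claim. ∎

**Corollary 4.2.** *If $N=o(T^{a/2})$, then $Z_T\to0$.*

*Proof.* By Lemma 3.8 we may assume that $N\to\infty$. For fixed $\vartheta$, eventually $T'=\lfloor\vartheta^2N^{2/a}\rfloor\le T$. Since $\sqrt{Z_t}$ is a supermartingale bounded in $L^2$,

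$$
\mathrm E\sqrt{Z_T}\le\mathrm E\sqrt{Z_{T'}}\to\mathrm E\,e^{\lambda\vartheta\Lambda_1\psi(1/2)} .
$$

As $\psi(1/2)<0$ and $\Lambda_1>0$, the right side vanishes when $\vartheta\to\infty$. ∎

For the rest of the section, $\sqrt TN^{-1/a}\to\vartheta$. Then $\mathrm E\Sigma\to0$ by Lemma 3.6. We call step $s$ *remote* if $m_s\le\theta$. By (5), the total inner contribution of the remote steps tends to zero in probability as $\theta\to0$, uniformly in $T$.

### 4.1. Convergence of the Clock

Since $f$ is symmetric, there is a stationary two-sided law $\mathbf P$ of $(X_t,y_t)_{t\in\mathbb Z}$ under which $X_0$ has Lebesgue measure as its distribution. It is infinite, but $\mathbf P(y_0=j)=1/c$ for every $j$. Conditional expectations and martingale convergence are therefore available whenever we condition on $y_0$.

**Lemma 4.3.** *Let $H$ be a bounded, $\mathbf P$-integrable function of $(X_0,X_1,y_0)$. As $k\to\infty$,*

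$$
\mathbf E[H\mid y_{-k:k},X_{-k},X_k]-\mathbf E[H\mid y_{-k:k}]\to0\quad\text{in }L^1(\mathbf P).
$$

*If $H$ depends only on $X_0$, the same holds for $\mathbf E[H\mid y_{-k:0},X_{-k}]-\mathbf E[H\mid y_{-k:0}]$.*

*Proof.* Let $f_*=\min_{[0,1]^2}f$. Given the signal, mark each time $u$ independently with probability $f_*1\{X_{u-1},X_u\le1\}/f(X_u\mid X_{u-1})$. At a marked time the transition density factorizes. So, given the data $y$ and marks at $u<v$, the segment on $[u,v)$ is independent of the rest of the path.

Take two marked paths $X,X'$ that are independent given $y$. Call a time a *meeting* if it is marked in both. The shift preserves the joint measure. Each set $\{y_0=j\}$ has finite measure, and by recurrence of the signal it is revisited infinitely often in both directions. Poincaré's recurrence theorem for the return maps shows that almost every configuration has either no meeting or infinitely many in both directions.

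The first case has measure zero. To see this, redraw in both copies the states at times $-1,0$ and the marks at times $-1,0,1$ from their conditional law given everything else. This preserves the measure and creates a meeting with positive conditional probability. A set of positive measure without meetings would thus produce one with between one and three meetings, which is impossible.

Let $\mathcal M_k$ be the event that there are meetings in both $(-k,0]$ and $[2,k]$. On $\mathcal M_k$, exchange the two segments between the meetings nearest to the origin in these intervals. This preserves the law given $y$. It exchanges $H(X)$ and $H(X')$ and leaves $X_{\pm k}$ unchanged. Testing $H(X)-H(X')$ against functions of $(y,X_{-k},X_k)$ bounded by one gives

$$
\mathbf E\Big[\big|\mathbf E[H\mid y,X_{-k},X_k]-\mathbf E[H\mid y]\big|\ \Big|\ y\Big]\le2\|H\|\,\mathbf P(\mathcal M_k^c\mid y)\to0 .
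$$

The left side is dominated by $2\mathbf E[|H|\mid y]$. The first claim follows from the Markov property and the convergence of $\mathbf E[H\mid y_{-k:k}]$ to $\mathbf E[H\mid y]$.

For the second claim, the laws of the marked past given $y$ and given $y_{\le0}$ are equivalent. They agree given $X_0$, and both give $X_0$ a positive density. Hence two copies drawn given $y_{\le0}$ also meet in the past, and we exchange them from their last meeting onward. ∎

We transfer this to $\mathrm P$. For $s\ge2k$, the law of the window $[s-k,s+k]$ has density $p_{s-k}(X_{s-k})\le Cs^{-1/2}$ with respect to $\mathbf P$. Let $H_s$, $\hat H_s$ and $D_s$ be the shifts to time $s$ of $H$, of $\mathbf E[H\mid y_{-k:k}]$, and of the absolute difference in Lemma 4.3. By the Markov property, for $t\ge s+k$ and $\|\phi\|\le1$,

$$
\big|\mathrm E[H_s\phi(X_t)\mid y_{1:t}]-\hat H_s\,(\pi_t,\phi)\big|\le\mathrm E[D_s\mid y_{1:t}],\qquad\mathrm ED_s\le\varepsilon_ks^{-1/2}, \tag{9}
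$$

where $\varepsilon_k\to0$. In the same way, the second claim approximates $(\pi_s,H)$ by a function of $y_{s-k:s}$, with mean error at most $\varepsilon_ks^{-1/2}$.

Write $f_0=f(0\mid\cdot)$. We measure the strength of the singularity at time $t$ by

$$
\lambda_t=a^{-1}q_0^{-1/a}\,U_{t,T}(0)^\kappa\,(\pi_{t-1},f_0^\kappa).
$$

By (6) and (7), $\lambda_t\le Cm_t^{-1/a}m_{t,T}$. By (5), $N^{-1/a}\sum_t\lambda_t$ is tight. Separating the remote steps also gives $N^{-1/a}\max_t\lambda_t\to0$.

**Lemma 4.4.** *For some $\lambda\in(0,\infty)$, in finite-dimensional distributions,*

$$
T^{-1/2}\Big(X_{\lfloor\tau T\rfloor},\ n_{\lfloor\tau T\rfloor},\ \sum_{t\le\tau T}\lambda_t\Big)\Longrightarrow\big(\sqrt\eta\,|B_\tau|,\ \Lambda_\tau,\ \lambda\Lambda_\tau\big).
$$

*Proof.* We use two published results.

- For a Harris recurrent chain, the ratio of the partial sums of two functions integrable under the invariant measure converges almost surely to the ratio of their integrals, if the denominator's integral is nonzero [16, Theorem 17.3.2]. This applies to any finite window of $(X,y)$.
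- For bounded $H$ with compact support, $T^{-1/2}\sum_{t\le\tau T}H(\sqrt TB_{t/T})\to L_\tau\int H$ in probability [17].

Embed $S$ in a Brownian motion and compare $n_t$ with the number of visits of $X$ to $[0,1]$. This gives the first two coordinates.

By (7), $\lambda_t$ is a function of the three bounded quantities $(\pi_{t-1},f_0^\kappa)$, $\mathrm E[G_t(0)\mid y_{1:T}]$ and $m_t=(\pi_{t-1},F)$. Replacing $m_t$ by $m_t\vee\theta$ makes this function Lipschitz. By the proof of Lemma 3.7, it changes $\lambda_t$ by at most $C\theta^pt^{-1/2}$ in mean. Now approximate the three quantities using (9) and its one-sided version.

For every $\varepsilon>0$ we obtain a bounded, nonnegative, $\mathbf P$-integrable function $\hat\lambda$ of finitely many counts, whose shifts satisfy

$$
\limsup_T\,T^{-1/2}\sum_{t\le T}\mathrm E|\lambda_t-\hat\lambda_t|\le\varepsilon. \tag{10}
$$

The boundedly many steps near the two ends do not affect this limit. The ratio theorem gives $\sum_{s\le t}\hat\lambda_s/n_t\to c\,\mathbf E\hat\lambda$ almost surely. Dominated convergence gives $\mathrm E\hat\lambda_t/p_t(0)\to\mathbf E\hat\lambda$. Hence, by (10), the numbers $c\,\mathbf E\hat\lambda$ are Cauchy as $\varepsilon\to0$. Their limit $\lambda$ has the required property.

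It remains to show that $\lambda>0$. The variable $p_{t|T}(0)=U_{t,T}(0)(\pi_{t-1},f_0)$ has mean $p_t(0)$ and vanishes unless $y_t=0$. By the inequalities of Jensen and Hölder,

$$
p_t(0)\le C(\mathrm E\lambda_t)^{1/\kappa}\,\mathrm P(y_t=0)^{1-1/\kappa}.
$$

So $\mathrm E\lambda_t\ge C^{-1}t^{-1/2}$, and (10) gives $\lambda>0$. ∎

### 4.2. Convergence Given the Measurements

Under $\mathrm P_y$, the process $M_t=(\gamma_t,h_{t,T})$ is a positive martingale with $M_T=Z_T$. By Lemmas 3.4 and 3.5, $M_0\to1$. We first show that this one scalar carries all the accumulated error.

**Lemma 4.5.** *For $K\ge1$ and $\|\phi\|\le1$,*

$$
\max_{t\le T}\mathrm E_y\Big[\Phi\big((\gamma_t,\phi)-M_t\,(\pi_t,\phi)\big);\ \max_{s<t}Z_s\le K\Big]\to0 .
$$

*Proof.* Apply Lemma 3.4 to $\phi^\circ=\phi-(\pi_t,\phi)h_{t,T}$. We have $(\pi_t,\phi^\circ)=0$ and $|w_sQ_{s,t}\phi^\circ|\le W_{s,t}+W_{s,T}$. The outer parts vanish uniformly in $t$, by Lemma 3.5 and Doob's inequality. The remote inner parts are controlled by (5). The other inner parts with $s<2k$ or $s>t-k$ total at most $C_\theta kN^{-1/a}$.

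For the remaining $s$ and $z\le\delta$, use (6), (7) and (9) with $H_s=G_s(0)$. The terms containing $\hat H_s$ cancel, leaving

$$
\ell_s^{-1}g_s(z)\,|Q_{s,t}\phi^\circ(z)|\le\theta^{-1}(d_{s,t}+d_{s,T}),\qquad d_{s,t}=\mathrm E[D_s+C\delta I_s\mid y_{1:t}]\le C .
$$

By (8), these inner parts total at most $C_\theta N^{-1/a}\sum_s(d_{s,t}+d_{s,T})$. By Doob's inequality, the maximum over $t$ is of order $C_\theta(\varepsilon_k+\delta)$ in probability. Let $T\to\infty$, then $k\to\infty$, then $\theta\to0$. ∎

Write

$$
\frac{M_t}{M_{t-1}}=\sum_iY_t^i,\qquad Y_t^i=\frac{\rho_t}N\,W_{t,T}(x_{t-1}^i,\tilde x_t^i),\qquad\rho_t=\frac{Z_{t-1}}{M_{t-1}},
$$

and put $J_t(\Psi)=\sum_i\mathrm E_y[\Psi(Y_t^i)\mid\mathsf F_{t-1}]$. Let $\sigma$ be the first time at which $M_t<1/K$ or $Z_t>K$. For $1\le t\le\sigma\wedge T$,

$$
\rho_t\le K^2,\qquad\Phi(\rho_tu)\,\tilde\pi_{t-1}^N\le K^3\Phi(u)\,\gamma_{t-1}. \tag{11}
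$$

**Lemma 4.6.** *Let $\Psi$ be continuously differentiable on $[0,\infty)$, with $\Psi(0)=0$ and $|\Psi'(u)|\le C(u\wedge1)$. Then*

$$
\sum_{t\le\sigma\wedge T}\big|J_t(\Psi)-N^{-1/a}\lambda_t\,(\nu,\Psi)\big|\to0 .
$$

*Proof.* We have

$$
J_t(\Psi)=N\iint\Psi\Big(\frac{\rho_tf(z\mid x)U_{t,T}(z)}{Nq(z)}\Big)\tilde\pi_{t-1}^N(\mathrm dx)\,q(z)\,\mathrm dz .
$$

By (11), unbiasedness and Lemmas 3.5 and 3.7, we may discard the region $z>\delta$ and the remote steps, letting $\theta\to0$ at the end. Constants below may depend on $K$ and $\theta$.

At the other steps, (6) and (7) show that the numerator is $O(m_{t,T})$ and differs from its value at $z=0$ by $O(\delta m_{t,T})$. By the bound on $\Psi'$ and the integral in (8), replacing it by that value costs $O(\delta N^{-1/a}m_{t,T})$.

The substitution $z=(r/N)^{1/a}v$ and dominated convergence give, uniformly for bounded $r>0$,

$$
\frac{N^{1+1/a}}{r^\kappa}\int_0^\delta\Psi\Big(\frac r{Nq}\Big)q\,\mathrm dz\to\int_0^\infty q_0v^a\,\Psi\Big(\frac1{q_0v^a}\Big)\mathrm dv=a^{-1}q_0^{-1/a}(\nu,\Psi).
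$$

The remaining error at step $t$ is therefore at most

$$
CN^{-1/a}m_{t,T}\Big(o(1)+\big|\rho_t^\kappa(\tilde\pi_{t-1}^N,f_0^\kappa)-(\pi_{t-1},f_0^\kappa)\big|\Big).
$$

Here $\rho_t^\kappa(\tilde\pi_{t-1}^N,f_0^\kappa)=\rho_t^{\kappa-1}(\gamma_{t-1},f_0^\kappa)/M_{t-1}$ is bounded on $\{t\le\sigma\}$. Apply Lemma 4.5 to $1$ and to a multiple of $f_0^\kappa$. It shows that the $\mathrm P_y$-mean of the absolute difference on this event tends to zero uniformly in $t$. Finally, $N^{-1/a}\sum_tm_{t,T}$ has bounded expectation. ∎

**Lemma 4.7.** *Let $Y^i>0$ be independent, with means $\mu_i$ summing to one. Put $Y=\sum_iY^i$, $e=\sum_i\mathrm E\Phi(Y^i)$ and $r=e^{3/2}+\sum_i\mu_i^2$. For imaginary $\zeta$,*

$$
\mathrm P(Y<\tfrac12)\le Cr,\qquad\Big|\mathrm EY^\zeta-1-\sum_i\mathrm E\Psi_\zeta(Y^i)\Big|\le C_\zeta\,r .
$$

*Proof.* Let $\varphi$ be bounded on $\mathbb R$ with three bounded derivatives. Put $R_v(u)=\varphi(v+u)-\varphi(v)-\varphi'(v)u$. Both $|R_v(u)|$ and $|\partial_vR_v(u)|$ are at most $C\Phi(u)$. With $v_i=1+\sum_{j<i}(Y^j-\mu_j)$, telescoping gives

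$$
\mathrm E\varphi(Y)-\varphi(1)=\sum_i\mathrm ER_{v_i}(Y^i-\mu_i).
$$

By (2), $\mathrm E(|v_i-1|\wedge1)\le\sqrt{8e}$. By independence, replacing each $v_i$ by one costs at most $Ce^{3/2}$ in total. Next, $|R_1(Y^i-\mu_i)-R_1(Y^i)|\le C\mu_i(Y^i+\mu_i)$. Hence

$$
\mathrm E\varphi(Y)-\varphi(1)=\sum_i\mathrm ER_1(Y^i)+O(r).
$$

For the first claim, take $\varphi\ge0$ equal to one below $1/2$ and zero above $3/4$, so that $R_1(Y^i)=0$. For the second, take $\varphi(v)=v^\zeta$ for $v\ge1/2$ and use the first claim. ∎

**Lemma 4.8.** *Take finitely many times $t_j=\lfloor\tau_jT\rfloor$ and imaginary numbers $\zeta_j$. Put $\zeta(t)=\sum_{j:\,t_j\ge t}\zeta_j$. Then*

$$
\mathrm E_y\prod_jZ_{t_j}^{\zeta_j}-\exp\Big(N^{-1/a}\sum_{t=1}^T\lambda_t\,\psi(\zeta(t))\Big)\to0 .
$$

*Proof.* Apply Lemma 4.7 conditionally at each step, with $e_t=J_t(\Phi)$. By Lemma 4.6, $\sum_{t\le\sigma\wedge T}e_t$ is tight and its largest term tends to zero. The conditional means $\mu_{t,i}$ are at most one, so Jensen's inequality and (11) give

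$$
\sum_i\mu_{t,i}^2=\sum_i\Phi(\mu_{t,i})\le K^3N\big(\gamma_{t-1},\Phi(h_{t-1,T}/N)\big).
$$

By Lemma 3.5, the errors of Lemma 4.7 thus satisfy $\sum_{t\le\sigma\wedge T}r_t\to0$.

We next remove the stopping. Put $\xi_t=M_t/M_{t-1}-1$. With probability tending to one, $\xi_t\ge-1/2$ for all $t\le\sigma\wedge T$. The function $\operatorname{lg}\xi=\log((1+\xi)\vee\frac12)$ satisfies $|\operatorname{lg}\xi-\xi|+(\operatorname{lg}\xi)^2\le C\Phi(\xi)$. By (2), the conditional mean and variance of $\operatorname{lg}\xi_t$ are $O(e_t)$.

Stop also before $\sum e_t$ exceeds a constant $K'$. Doob's inequality bounds the expected maximum of $|\sum\operatorname{lg}\xi_t|$ by $C(1+K')$. Using Lemmas 3.4 and 4.6,

$$
\limsup_T\mathrm P(\sigma\le T)\le\frac1K+\frac{C(1+K')}{\log K}+\limsup_T\mathrm P\Big((\nu,\Phi)N^{-1/a}\sum_t\lambda_t>K'-1\Big).
$$

This is arbitrarily small if we choose first $K'$ and then $K$ large.

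Put $b_t=\exp(N^{-1/a}\lambda_t\psi(\zeta(t)))$, so that $|b_t|\le1$, and

$$
\Delta_t=\big|\mathrm E_y[(1+\xi_t)^{\zeta(t)}\mid\mathsf F_{t-1}]-b_t\big| .
$$

Lemmas 4.6 and 4.7 now give $\sum_{t\le T}\Delta_t\to0$. The process $\Pi_t=\prod_{s\le t}(1+\xi_s)^{\zeta(s)}\prod_{t<s\le T}b_s$ is bounded by one, and its conditional drift is at most $\Delta_t$ in modulus. Stopping before the predictable sum $\sum\Delta_t$ exceeds $\varepsilon$ yields

$$
|\mathrm E_y\Pi_T-\Pi_0|\le\varepsilon+2\mathrm P_y\Big(\sum_t\Delta_t>\varepsilon\Big).
$$

Finally, $\Pi_T=\prod_j(M_{t_j}/M_0)^{\zeta_j}$ and $M_0\to1$. Lemma 4.5 and the bound on $\mathrm P(\sigma\le T)$ give $Z_{t_j}/M_{t_j}\to1$. ∎

## 5. Analytical Examples

Consider first the beta prime density $q(z)\propto z^a(1+z)^{-a-b}$, which satisfies Assumption 3.2. For $b=2$, the required particle number is $T^{2+o(1)}$ for every $a\le4$, although the weights have infinite variance from $a=1$ on. For $a>4$ it has exact order $T^{a/2}$.

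In general, the null changes the exponent exactly when $a>b+2$. A finite weight moment of order $4/3$ means $a<3$, which excludes this for every $b>1$. For each $p<4/3$, there are $b>1$ and $a>b+2$ for which the $p$th moment is finite. So $4/3$ is the sharp order in this class.

We now turn to the density used in [4], $q(z)\propto z^{\alpha-1}e^{-\beta z}$. For $\alpha>1$, its moment integral at a zero count converges at the origin only if $p<\alpha/(\alpha-1)$. The wider range stated in [4] comes from evaluating the gamma function where its integral diverges. Over long records, however, the threshold does not depend on $\alpha$.

**Theorem 5.1.** *For the Gamma density with any $\alpha,\beta>0$, and any sequence $N=N(T)$,*

$$
Z_T-1\Big\{\beta\max_{t\le T}X_t<\log N\Big\}\to0 .
$$

*In particular, if $T\sim v(\log N)^2/(\beta^2\eta)$, then $Z_T$ converges in law to a Bernoulli variable with parameter $\mathrm P(\sup_{\tau\le v}|B_\tau|<1)$.*

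*Proof.* Let $\hat X=c^{-1}\max_{t\le T}y_t$. By Gaussian and Poisson tail bounds, $|\hat X-\max_{t\le T}X_t|\le T^{1/3}$ with probability $1-O(T^{-2})$. The variable $\max_{t\le T}X_t/\sqrt T$ has a continuous limit law. It therefore suffices to treat, for each $\varepsilon>0$, the events

$$
A_-=\{\beta\hat X<\log N-\varepsilon\sqrt T\},\qquad A_+=\{\beta\hat X>\log N+2\varepsilon\sqrt T\}.
$$

For $A_-$ we may assume that $N\ge e^{\varepsilon\sqrt T}$. Lemma 3.7 with $a=2\vee(\alpha-1)$ shows that the inner parts vanish. Since $1/q(z)\le C\delta^{-a}(1+z)e^{\beta z}$ for $z>\delta$, Lemma 3.6 gives

$$
\mathrm E[\Sigma;A_-]\le CT^3e^{\beta T^{1/3}-\varepsilon\sqrt T}+C/T\to0 .
$$

The event $A_-$ depends only on $y_{1:T}$, so Lemmas 3.4 and 3.5 give $(Z_T-1)1_{A_-}\to0$.

For $A_+$ we may assume that $\log N\le T^{2/3}$, since otherwise $\mathrm P(A_+)\to0$. Put $\bar x=(\log N+\varepsilon\sqrt T)/\beta$. With probability tending to one, all $NT$ proposals lie below $\bar x$.

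Let $A_t$ be the event that the proposals at time $t$ lie below $\bar x$ while $y_t>c\bar x+c\varepsilon\sqrt T/\beta$. Averaging over $y_t$ as in Lemma 3.4,

$$
\mathrm E[Z_T;A_t]=\mathrm E[Z_t;A_t]\le\mathrm P\big(\mathrm{Poisson}(c\bar x)>c\bar x+c\varepsilon\sqrt T/\beta\big)\le e^{-T^{1/3}/C}.
$$

Summing over $t$ gives $Z_T1_{A_+}\to0$. ∎

## 6. Conclusion and Discussion

We have determined how the particle number must grow with the record length for the Cox process filter of [4]. The tail of a fixed importance density adds error at every step, whereas its null matters only at the roughly $\sqrt T$ zero counts. This is why weights of infinite variance can be harmless. When the null does dominate, the limiting likelihood error is constant during excursions of the signal and evolves as a stable stochastic exponential on its local time.

For $a\le b+2$, our upper and lower bounds differ by a factor $T^\varepsilon$, and we have not identified the limit law. The constant $\lambda$ is obtained as a limit, with no closed form. Assumption 3.1 does not cover systematic resampling. On the other hand, the proof of Lemma 3.8 does not use the Poisson law, so the $T^{3/2}$ lower bound holds for any positive measurement density.
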